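# Sharp Limits on Formulas for the Quantum Rate-Distortion Function with Entanglement Fidelity Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** For entanglement fidelity distortion, the entanglement-assisted quantum rate-distortion function has a closed form when the source is maximally mixed. For a general $n$-dimensional source, symmetry reduces its computation to a problem in $2n^2-n$ variables. We determine how far these two results can be improved for every source with $r\geq2$ distinct nonzero eigenvalues. First, away from a discrete set of multipliers, the Lagrangian value is locally a stationary value of an elementary function of $r-1$ unknowns. No nonsingular elementary variational or root-finding formula uses fewer. Second, no arc of the curve with positive rate and distortion can be parameterized by successively solving linear differential equations of any order and algebraic differential equations of order at most $2r-3$, whereas order $2r-2$ suffices. In particular, a formula built from elementary functions, indefinite integrals, and Lambert, elliptic or hypergeometric functions exists only when the source is maximally mixed on its support.

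## 1 Introduction

A rate-distortion function gives the least rate at which a source can be described when a prescribed loss of accuracy is tolerated [1]. For a quantum source $\rho$ with purification $\Psi$, the usual measure of accuracy is the entanglement fidelity. If the sender and receiver share entanglement, the optimal rate is [2, 3]

$$
R(D)=\min_{\sigma\succeq0}\ \{\,S(\sigma\,\|\operatorname{tr}_R(\sigma)\otimes\rho)\ :\ \operatorname{tr}_B(\sigma)=\rho,\ \ 1-\Psi^\dagger\sigma\Psi\leq D\,\}.\tag{1}
$$

Here $\sigma$ is a state of the output system $B$ and the reference system $R$, and $S(\cdot\|\cdot)$ is the quantum relative entropy.

The classical counterpart of (1) uses the Hamming distortion. Erokhin [4] solved it for every finite source by a piecewise elementary formula. Much less is available in the quantum case. Wilde, Datta, Hsieh and Winter [3] solved (1) for the maximally mixed qubit. He, Saunderson and Fawzi [5] extended this to maximally mixed sources of any dimension. For an arbitrary $n$-dimensional source, they used symmetry to lower the number of real variables from $n^4$ to $2n^2-n$, and solved the remaining problem numerically.

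This leaves two questions. Which other sources admit a closed form? For the rest, how few unknowns are needed? One might hope, for instance, for a quantum reverse water-filling formula with a single unknown water level.

In this paper, we answer both questions in terms of the number $r$ of distinct nonzero eigenvalues of $\rho$. A closed form, in the broad sense of Definition 2.3 with $p=1$, exists only for $r=1$. The least number of unknowns in an elementary formula for the Lagrangian value is $r-1$. No genericity assumption on the spectrum is needed.

**Related work.** Numerical methods for (1) include expectation-maximization [6], mirror descent [5], interior point methods [7] and alternating minimization [8]. The lack of a general closed form is stated without proof in [5], and [8] notes that none has been found for most examples. We know of no earlier impossibility proof for any source, and of no lower bound on the number of unknowns.

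Rosenlicht [9] showed that certain transcendental equations have no solutions in finite terms, and his result was applied to the Lambert function in [10]. We use the differential forms method of Ax [11] and Rosenlicht [12]. The comparison of transcendence degree with linear dimension over all subspaces of exponents follows Zilber [13] and Kirby [14]. Our notion of solvability is modeled on the work of Nishioka [15] and Umemura [16] on the first Painlevé equation. The new work lies in establishing the required independence properties for (1), and in passing from its optimal value to its optimizer.

**Contributions.** Let $r\geq2$, and let $\kappa>0$ be the multiplier of the distortion constraint.

- First, every elementary reduction of the problem (Definition 2.2) has at least $r-1$ unknowns. For the Lagrangian value, we give a reduction with exactly $r-1$ unknowns near every $\kappa$ outside a discrete set (Theorem 5.2).
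- Second, no arc with positive rate and distortion can be parameterized using linear differential equations and algebraic differential equations of order at most $2r-3$. This threshold is sharp (Theorem 5.4).
- Third, the least order of an algebraic differential equation for the optimal distortion, as a function of $\kappa$, is exactly $2r-1$ (Corollary 5.5).

### 1.1 Outline

Section 2 defines the formulas we consider and recalls some differential algebra. Section 3 derives the optimality conditions, and Section 4 studies algebraic relations among their solutions. The main results are proved in Section 5 and discussed in Section 6. Appendix A proves that the optimizer is analytic in $\kappa$.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $S(\rho)$ is the von Neumann entropy, $\mathbb I$ is the identity matrix, and $\mathbf 1$ is the all ones vector. We write $\langle\ell,\xi\rangle=\sum_s\ell_s\xi_s$, without conjugation. All function fields contain $\mathbb C$, and $\operatorname{trdeg}$ is the transcendence degree, over $\mathbb C$ unless indicated. A *differential field* is a field of functions closed under differentiation.

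### 2.2 Formulas

**Definition 2.1 (Elementary function).** A function is *elementary* at a point if it occurs in a finite list of functions holomorphic near that point, with the following structure. The list begins with the coordinates. Each later entry is one of:

- the exponential of an earlier entry;
- a logarithm of an earlier entry which is nonzero at the point;
- a root, simple at the point, of a polynomial whose coefficients are complex polynomials in the earlier entries.

The last operation includes constants, arithmetic, and simple eigenvalues of matrices. The conditions at the point say that the formula is nonsingular there.

**Definition 2.2 (Elementary reduction).** An *elementary reduction with $m$ unknowns* of a function $V(\kappa)$ near $\kappa_0$ consists of an analytic curve $u(\kappa)\in\mathbb C^m$ and functions $\Phi,G_1,\dots,G_h$, elementary at $(\kappa_0,u(\kappa_0))$, such that along $(\kappa,u(\kappa))$

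$$
\Phi=V,\qquad G_1=\dots=G_h=0,\qquad \nabla_u\Phi=\sum_l\nu_l\nabla_uG_l
$$

for some analytic multipliers $\nu_l(\kappa)$.

With $h=0$ this covers interior minima, maxima and saddle points. With $h=m$ independent constraints the last condition is automatic, so root-finding formulas are covered too. The multipliers are not counted as unknowns. The formulas may be arbitrarily long and may depend arbitrarily on the source.

**Definition 2.3 (Solvability).** Let $p\geq1$. A collection of functions of $t$ is *$p$-solvable* if it lies in the last field of a chain $\mathbb C(t)=F_0\subseteq\dots\subseteq F_N$ of differential fields of meromorphic functions on a connected open set. At each step, either

1. $\operatorname{trdeg}(F_{l+1}/F_l)\leq p$, or
2. $F_{l+1}$ is generated over $F_l$ by the entries of a fundamental matrix of a linear differential system, of any size, over $F_l$.

The first kind of step can adjoin a solution of any algebraic differential equation of order at most $p$. Thus $p=1$ already allows algebraic functions, exponentials, logarithms, indefinite integrals, and Lambert, elliptic and hypergeometric functions, nested to any finite depth.

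### 2.3 Differential algebra

Let $\mathcal O$ and $\mathcal M$ be the holomorphic and meromorphic germs at a point of $\mathbb C$. For a subfield $F\subseteq\mathcal M$, let $\Omega_F$ be the $\mathcal M$-vector space of Kähler differentials of $\mathcal M$ over $F$. The span of $\mathrm df_1,\dots,\mathrm df_s$ in $\Omega_F$ has dimension $\operatorname{trdeg}(F(f_1,\dots,f_s)/F)$, and there is a natural map $\Omega_{\mathbb C}\to\Omega_F$.

Since $\mathrm d$ obeys only the algebraic rules of differentiation, the form

$$
\omega(v)=\frac{\mathrm d(e^v)}{e^v}-\mathrm dv,\qquad v\in\mathcal O,
$$

need not vanish. It is $\mathbb Q$-linear in $v$ and zero on constants. Ordinary differentiation gives a linear functional $\mathrm df\mapsto f'$ on $\Omega_{\mathbb C}$ which annihilates every $\omega(v)$.

**Fact 2.4 ([11, 12]).** *Let $F\subseteq\mathcal M$ be a differential field with respect to some local coordinate. The following hold in $\Omega_F$.*

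1. *If $\omega(v_1),\dots,\omega(v_s)$ are linearly dependent over $\mathcal M$, they are linearly dependent over $\mathbb C$.*
2. *If $a_1,\dots,a_s\in\mathbb C$ are linearly independent over $\mathbb Q$ and $\sum_la_l\,\mathrm df_l/f_l=\mathrm dg$, then $g$ and all $f_l$ are algebraic over $F$.*

Expanding complex coefficients in a basis over $\mathbb Q$ gives the following standard consequences. The last inequality is Ax's theorem.

**Fact 2.5 ([11, 12]).**

1. *If $\sum_l\ell_l\,\omega(v_l)=0$ in $\Omega_F$ with $\ell_l\in\mathbb C$, then $\sum_l\ell_l\,\mathrm dv_l$ and $\sum_l\ell_l\,\mathrm d(e^{v_l})/e^{v_l}$ both vanish in $\Omega_F$.*
2. *If $v_1,\dots,v_s$, $s\geq1$, are $\mathbb Q$-linearly independent modulo constants, then the $\omega(v_l)$ are $\mathcal M$-linearly independent in $\Omega_{\mathbb C}$, and $\operatorname{trdeg}\mathbb C(v_1,\dots,v_s,e^{v_1},\dots,e^{v_s})\geq s+1$.*

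**Fact 2.6 ([17, Chapter 1]).** *Let $F'/F$ be an extension of the second kind in Definition 2.3. Its differential automorphisms form a linear algebraic group $\mathcal G$ over $\mathbb C$, and stabilizers of elements are closed. The fixed field of a closed subgroup $\mathcal H$ is a differential field over which $F'$ has transcendence degree $\dim\mathcal H$. The fixed field of the identity component of $\mathcal G$ is algebraic over $F$.*

## 3 Problem definition

We may assume $\rho\succ0$. Indeed, if $\Pi$ projects onto the support of $\rho$, applying the channel $X\mapsto\Pi X\Pi+\operatorname{tr}[(\mathbb I-\Pi)X]\rho$ to the output increases neither rate nor distortion.

Write $\rho=\operatorname{diag}(\rho_1,\dots,\rho_n)$ and $\Psi=\sum_k\sqrt{\rho_k}\,|kk\rangle$. Let $\lambda_1>\dots>\lambda_r$ be the distinct eigenvalues, with multiplicities $n_i$. Set $w_i=n_i\lambda_i$, so that $\sum_iw_i=1$. **From now on we assume $r\geq2$.**

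The Lagrangian value of (1) is

$$
\tilde R(\kappa)=\min_{\sigma\succeq0}\ \{\,S(\sigma\,\|\operatorname{tr}_R(\sigma)\otimes\rho)+\kappa(1-\Psi^\dagger\sigma\Psi)\ :\ \operatorname{tr}_B(\sigma)=\rho\,\}.\tag{2}
$$

By [5, Theorem 4.13], it is attained in the $(2n^2-n)$-dimensional space $\mathcal V$ of Hermitian matrices of the form $\sum_{k\neq l}\alpha_{kl}|kl\rangle\langle kl|+\sum_{k,l}\beta_{kl}|kk\rangle\langle ll|$.

**Proposition 3.1.** *For each $\kappa>0$, problem (2) has a unique solution $\sigma$ in $\mathcal V$. It is positive definite and analytic in $\kappa$. With $\tau=\operatorname{tr}_R(\sigma)$, there is a positive diagonal matrix $b$ such that*

$$
\log\sigma=\log\tau\otimes\mathbb I+\mathbb I\otimes\log b+\kappa\Psi\Psi^\dagger.\tag{3}
$$

*Its distortion $D(\kappa)=\tilde R'(\kappa)$ has negative derivative and maps $(0,\infty)$ onto $(0,1-\lambda_1^2)$. As $\kappa\to0$, the weight of $\tau$ outside the top eigenspace of $\rho$ tends to zero.*

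*Proof.* See Appendix A. $\square$

Consequently $R(D(\kappa))=\tilde R(\kappa)-\kappa D(\kappa)$ and $R'(D(\kappa))=-\kappa$. For $D\geq1-\lambda_1^2$ the rate is zero.

### 3.1 Problem reformulation

By uniqueness, the solution is invariant under permutations of equal eigenvalues. So $\tau$ and $b$ take constant values $q_i$ and $b_i$ on the $i$-th eigenspace. Define

$$
y_i=q_ib_i,\qquad x_i=\log y_i,\qquad \psi_i=\sqrt{w_i},\qquad H=\operatorname{diag}(x)+\kappa\psi\psi^\top.
$$

Let $z_1,\dots,z_r$ be the eigenvalues of $H$. Set $\mu_j=e^{z_j}$, $B_i=(e^H)_{ii}$ and $\gamma_i=(B_i-y_i)/n_i$.

**Lemma 3.2.** *The number $c=\sum_in_i\gamma_i$ is positive, $\gamma_i=cq_i$, and*

$$
b_i=\lambda_i-\gamma_i,\qquad y_i=\frac{\gamma_i(\lambda_i-\gamma_i)}{c},\qquad B_i=y_i+n_i\gamma_i.\tag{4}
$$

*Moreover,*

$$
D=1-\psi^\top e^H\psi,\qquad \tilde R=S(\rho)+\kappa+\sum_iw_i\log b_i.\tag{5}
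$$

*Proof.* For each eigenspace of $\rho$, take the normalized sum of the corresponding vectors $|kk\rangle$. The operator (3) acts as $H$ on the span of these $r$ vectors, and as $\log(\tau\otimes b)$ on the orthogonal complement. Hence $\langle kk|\sigma|kk\rangle=y_i+\gamma_i$ when $\rho_k=\lambda_i$, and the other diagonal entries of $\sigma$ are those of $\tau\otimes b$.

The two marginals now give $\lambda_i=b_i+\gamma_i$ and $q_i=q_i\sum_ln_lb_l+\gamma_i$. The first implies $\sum_ln_lb_l=1-c$, so the second reads $\gamma_i=cq_i$. Also $c=\operatorname{tr}e^H-\sum_ie^{x_i}>0$. This proves (4). The formula for $D$ is immediate, and that for $\tilde R$ follows by substituting (3) into (2). $\square$

When the eigenvalues of $H$ are simple, let $\Pi_j$ be its spectral projectors and put $P_{ij}=(\Pi_j)_{ii}$. Then

$$
B=P\mu.\tag{6}
$$

We collect the exponents in $\xi=(x,z)$ and their exponentials in $Y=(y,\mu)$. Note that $\kappa=\sum_jz_j-\sum_ix_i$ is a linear form in $\xi$.

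## 4 Algebraic independence

We first study (4) and (6) as algebraic equations, ignoring that $Y=e^\xi$. We then show that the solution curve is generic among their solutions.

### 4.1 The spectral variety

Let $Z\subset\mathbb C^{2r}$ consist of all $\xi=(x,z)$ such that $z$ has distinct entries and lists, in any order, the eigenvalues of $\operatorname{diag}(x)+\kappa\psi\psi^\top$ for some $\kappa\in\mathbb C$. It is an $r!$-sheeted covering of a Zariski open set of pairs $(x,\kappa)$. The matrix $P$ is a rational function on $Z$, invariant under shifts $\xi\mapsto\xi+a\mathbf 1$. At $\kappa=0$ it takes every permutation matrix as a value.

**Lemma 4.1.** *The variety $Z$ is irreducible.*

*Proof.* As $Z$ is smooth, it suffices to show that it is connected. On the connected region where $|x_i-x_j|>2|\kappa|$ for all $i\neq j$, each disc of radius $|\kappa|$ about an $x_i$ contains exactly one eigenvalue. Over this region $Z$ consists of $r!$ sheets indexed by permutations, and every component of $Z$ contains a sheet.

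To join sheets differing by a transposition $(i\,j)$, take $\kappa=1$, $x_j=0$ and $x_i=s$ with $|s|\leq3$. Let the other coordinates be distinct positive multiples of a large number. As this number grows, the two bounded eigenvalues converge uniformly to those of the principal submatrix on $\{i,j\}$. Their squared difference is holomorphic in $s$ and converges to $(s+w_i-w_j)^2+4w_iw_j$, which has two simple zeros in $|s|\leq1$. A loop from $s=3$ around one of these zeros therefore exchanges the two eigenvalues and fixes the rest. $\square$

Let $\mathcal L=\{\ell\in\mathbb C^{2r}:\langle\ell,\mathbf 1\rangle=0\}$. We identify $\ell\in\mathcal L$ with the shift-invariant linear form $\langle\ell,\xi\rangle$.

**Lemma 4.2.** *For every $r$-dimensional subspace $A\subseteq\mathcal L$, the differentials of the forms in $A$ have rank $r$ at some point of $Z$.*

*Proof.* We use induction on $r$, for all positive weights summing to one. For $r=2$, the forms $\delta=x_1-x_2$, $\zeta=z_1-z_2$ and $\kappa$ are a basis of $\mathcal L$. Modulo shifts, $Z$ is a dense subset of the cone

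$$
\zeta^2=\delta^2+2(w_1-w_2)\delta\kappa+\kappa^2.
$$

This quadric is nondegenerate, so the line annihilated by $A$ is not tangent to it at a generic point.

Let $r\geq3$. Write $v_{ij}$ for the vector with ones in positions $x_i$ and $z_j$ and zeros elsewhere, and put $h_{ij}=z_j-x_i-w_i\kappa\in\mathcal L$. We claim that some pair satisfies

$$
v_{ij}\notin A^\perp\qquad\text{and}\qquad h_{ij}\notin A.\tag{7}
$$

Call an edge $ij$ of the complete bipartite graph $K_{r,r}$ red if $v_{ij}\in A^\perp$, and blue if $h_{ij}\in A$. If the claim fails, every edge has a color. The space $A^\perp$ has dimension $r$ and contains $\mathbf 1$. No vertex has only red edges, because their $r$ vectors together with $\mathbf 1$ are independent. So every blue component meets both sides of the graph.

If there are $k$ blue components, the blue forms have rank at least $2r-k-1$, since $h_{ij}\equiv z_j-x_i$ modulo $\kappa$. Thus $k\geq r-1\geq2$. All edges between one blue component and its complement are red, so the red graph has at most two components. The red vectors then have rank at least $2r-2>r$, a contradiction.

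Relabel so that (7) holds for $i=j=r$. Choose $\ell_0\in A$ with $\langle\ell_0,v_{rr}\rangle=1$, and let $A_0\subset A$ be the $(r-1)$-dimensional subspace annihilating $v_{rr}$. Forms in $A_0$ depend only on $z_r-x_r$ and on the first $r-1$ coordinates $x',z'$ of $x,z$. Substitute

$$
z_r-x_r=\frac{w_r}{1-w_r}\Big(\sum_jz'_j-\sum_ix'_i\Big).
$$

The kernel of this substitution is spanned by $h_{rr}$, so it is injective on $A_0$. By induction, with weights $w_i/(1-w_r)$, the resulting forms have differentials of rank $r-1$ at some point of the smaller spectral variety.

Now put $x_r=1/s$. Up to a scalar, the characteristic polynomial of $H$ is

$$
(1-sz)\chi(z)+s\kappa w_r\prod_{i<r}(z-x_i),
$$

where $\chi$ is that of its leading principal submatrix of size $r-1$. Hence $z'$ and $z_r-x_r$ are holomorphic in $(x',\kappa,s)$ near the chosen point and $s=0$, and the substitution holds at $s=0$. The forms in $A_0$ thus have rank $r-1$ in the variables $(x',\kappa)$, while $s^2\,\mathrm d\langle\ell_0,\xi\rangle\to-\mathrm ds$. The total rank is $r$ for small $s\neq0$. $\square$

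Treat $\gamma\in\mathbb C^r$ as a free variable. Then (4) and $\mu=P^{-1}B$ define $Y$ as a rational function on $Z\times\mathbb C^r$. For $\ell\in\mathcal L$, put

$$
\theta_\ell=\sum_s\ell_s\,\frac{\mathrm dY_s}{Y_s}.
$$

**Lemma 4.3.** *For every $r$-dimensional subspace $A\subseteq\mathcal L$, the $\mathrm d\gamma$-components of the forms $\theta_\ell$, $\ell\in A$, have rank $r$ at some point of $Z\times\mathbb C^r$.*

*Proof.* Deleting the last coordinate is injective on $\mathcal L$. So $A$ projects isomorphically onto some set $E$ of $r$ coordinates which omits $\mu_r$. Write these coordinates as $y_i$ for $i\in I$ and $\mu_j$ for $j\in J$. Then $I\neq\emptyset$. Since $Z$ contains all orderings of the eigenvalues, we may relabel them so that $J$ is the complement of $I$.

It suffices to find $P$ and $\gamma$ at which the $Y_s$ with $s\in E$ vanish and have independent $\gamma$-differentials, while the other $Y_s$ are nonzero. Indeed, take the basis $(\ell^s)_{s\in E}$ of $A$ which projects to the standard basis. Then $Y_s\theta_{\ell^s}\to\mathrm dY_s$ as we approach this point.

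Start with $P=\mathbb I$, $\gamma_i=\lambda_i$ on $I$, and $\gamma_j=0$ on $J$. Here $c=\sum_{i\in I}w_i>0$, the coordinates in $E$ vanish, and $\mu_i=w_i$ on $I$. The differentials

$$
\mathrm dy_i=-\frac{\lambda_i}{c}\,\mathrm d\gamma_i\quad(i\in I),\qquad \mathrm d\mu_j=\Big(n_j+\frac{\lambda_j}{c}\Big)\mathrm d\gamma_j\quad(j\in J)
$$

are independent.

Next take distinct real $x_i$ and small $\kappa>0$. Then $P$ is close to $\mathbb I$. Its entries are strictly positive, since the eigenvectors of $H$ have entries proportional to $\psi_i/(z_j-x_i)$. By the implicit function theorem, the coordinates in $E$ have a nearby real nondegenerate zero $\gamma$, at which $\mu_i>0$ on $I$. For $j\in J$ we get $B_j=\sum_{i\in I}P_{ji}\mu_i>0$, so $\gamma_j\neq0$ by (4). As $\gamma_j$ is small, $y_j\neq0$. $\square$

### 4.2 The low-rate limit

We return to the solution of (2), and write $\delta_i=x_1-x_i$.

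**Lemma 4.4.** *The functions $\kappa,\delta_2,\dots,\delta_r$ are algebraically independent over $\mathbb C$.*

*Proof.* By analyticity, it suffices to work as $\kappa\to0$. Put $L=\log(1/\kappa)$. The perturbation series for $e^H$ gives

$$
\frac{cy_i}{b_i}=\gamma_i=\lambda_i\Big(\kappa y_i+\kappa^2\sum_lw_l\exp[x_i,x_i,x_l]+O(\kappa^3)\Big),\tag{8}
$$

where brackets denote divided differences. The remainder is nonnegative and uniform, because $y_l\leq1$ and so each divided difference of order $k$ lies in $(0,1/k!]$.

In particular $b_i=\lambda_i+O(\kappa)$, and $y_1\to\lambda_1/n_1$ by Proposition 3.1. Taking $i=1$ in (8) gives $c=\lambda_1^2\kappa+O(\kappa^2)$. For $i\geq2$, since $\lambda_i<\lambda_1$, equation (8) then gives $y_i=O(\kappa)$. Hence, for $i\geq2$, the divided differences with $l\geq2$ are $O(\kappa)$, while

$$
\exp[x_i,x_i,x_1]=y_1\,\frac{1-(1+\delta_i)e^{-\delta_i}}{\delta_i^2}.
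$$

Substituting into (8), we obtain

$$
e^{-\delta_i}=e^{a_i}\kappa\big(\delta_i^{-2}+O(\kappa)\big),\qquad a_i=\log\frac{w_1\lambda_i^2}{\lambda_1^2-\lambda_i^2}.
$$

The numbers $a_2,\dots,a_r$ are distinct. Discarding nonnegative terms in (8) also gives $e^{-\delta_i}\geq\frac12e^{a_i}\kappa\delta_i^{-2}$ for small $\kappa$, so $\delta_i=O(L)$. If $T$ is the inverse of $s\mapsto s-2\log s$ on $(2,\infty)$, it follows that

$$
\delta_i=T_i+O(\kappa L^2),\qquad T_i=T(L-a_i).\tag{9}
$$

We next show that the $T_i$ are linearly independent modulo constants. The function $v=1/(T-2)$ satisfies $T'=1+2v$ and $v'=-v^2(1+2v)$, so $v^{(k)}(L)\sim(-1)^kk!\,L^{-k-1}$. Suppose $\sum_im_iT_i$ is constant with $m\neq0$. Differentiating and letting $L\to\infty$ gives $\sum_im_i=0$, and then $\sum_im_iv(L-a_i)=0$. By the Vandermonde determinant, there is a least $k$ with $\sum_im_ia_i^k\neq0$. Taylor's theorem gives

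$$
\sum_im_iv(L-a_i)\sim\Big(\sum_im_ia_i^k\Big)L^{-k-1},
$$

a contradiction.

Since $e^{T_i}=T_i^2e^{L-a_i}$, Fact 2.5(2) shows that $\mathbb C(T_2,\dots,T_r,e^L)$ has transcendence degree at least $r$. So the $T_i$ are algebraically independent.

Each difference $\epsilon=T_i-T_2$ is bounded and solves $\epsilon-2\log(1+\epsilon/T_2)=a_2-a_i$. It is therefore an analytic function of $1/T_2$ near zero. Any nonzero polynomial in the $T_i$ is thus a nonzero meromorphic function of $1/T_2$, and its modulus is at least $L^{-N}$ for some $N$ and all large $L$.

Finally, suppose $\sum_k\kappa^kQ_k(\delta)=0$ is a nontrivial polynomial relation. After dividing by a power of $\kappa$, we have $Q_0\neq0$. By (9), $Q_0(T_2,\dots,T_r)=O(e^{-L}L^{N'})$ for some $N'$, contrary to the preceding bound. $\square$

### 4.3 The field of the solution

By Lemma 4.4, the eigenvalues of $H$ are simple outside a discrete set of $\kappa$. We take germs at any $\kappa_0>0$ outside this set. Let $\mathcal K\subset\mathcal M$ be the field generated by the $\gamma_i$ and all differences $\xi_s-\xi_1$.

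**Proposition 4.5.**

1. *The functions $\kappa,\delta_2,\dots,\delta_r,\gamma_1,\dots,\gamma_r$ form a transcendence basis of $\mathcal K$, so $\operatorname{trdeg}\mathcal K=2r$. The field contains $D$ and all $Y_s$.*
2. *If $A\subseteq\mathcal L$ has dimension $\alpha$, the forms $\mathrm d\langle\ell,\xi\rangle$ and $\theta_\ell$, $\ell\in A$, span a space of dimension at least $2\min\{\alpha,r\}$ in $\Omega_{\mathbb C}$.*
3. *The field $\mathcal K$ is closed under differentiation in $\kappa$.*

*Proof.* The slice $Z_0=Z\cap\{x_1=0\}$ is irreducible of dimension $r$. By Lemma 4.4, the curve $\xi-x_1\mathbf 1$ is Zariski dense in it. Thus $\det P\neq0$ in $\mathcal K$, and (4)–(6) show that $\mathcal K$ contains $Y$ and $D$.

By Lemma 4.2, no nonzero form in $\mathcal L$ is constant on the curve. Applying Fact 2.5(2) to the $2r-1$ differences $\xi_s-\xi_1$ gives $\operatorname{trdeg}\mathcal K\geq2r$. Since $\mathcal K$ is algebraic over $\mathbb C(\kappa,\delta,\gamma)$, part 1 follows.

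The curve $(\xi-x_1\mathbf 1,\gamma)$ is now Zariski dense in $Z_0\times\mathbb C^r$. The nonzero minors in Lemmas 4.2 and 4.3 therefore remain nonzero in $\mathcal K$. Enlarge or shrink $A$ to dimension $r$ to apply these lemmas. The forms $\mathrm d\langle\ell,\xi\rangle$ have rank $\min\{\alpha,r\}$ and no $\mathrm d\gamma$-components, and the $\mathrm d\gamma$-components of the $\theta_\ell$ have the same rank. This proves part 2.

For part 3, the $2r-1$ forms $\omega(\xi_s-\xi_1)$ are independent, and the functional $\mathrm df\mapsto f'$ annihilates them but not $\mathrm d\kappa$. Together with $\mathrm d\kappa$, they are a basis of the $\mathcal K$-span of $\mathrm d\mathcal K$. For $f\in\mathcal K$, the coefficient of $\mathrm d\kappa$ in $\mathrm df$ is $f'$, so $f'\in\mathcal K$. $\square$

## 5 Lower bounds

So far we have studied the optimizer, and an optimal value can be simpler than its optimizer. The following algebraic form of the envelope theorem lets us rule this out.

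**Lemma 5.1.** *Let $\pi=(B,-\mu)$. In $\Omega_{\mathbb C}$,*

$$
\mathrm d\tilde R-D\,\mathrm d\kappa=\sum_{s=1}^{2r}\pi_s\,\omega(\xi_s)-\sum_{i=1}^rw_i\,\omega(\log b_i).\tag{10}
$$

*Moreover, if $a\in\mathbb C^{2r}$ and $\langle a,\pi\rangle$ is constant, then $a$ is a multiple of $\mathbf 1$.*

*Proof.* Differentiating $y_i=\gamma_ib_i/c$ and using $\gamma_i=\lambda_i-b_i$ gives

$$
\sum_in_i\gamma_i\frac{\mathrm dy_i}{y_i}=\sum_iw_i\frac{\mathrm db_i}{b_i}+\mathrm dc.\tag{11}
$$

The identity $\mathrm dz_j=\operatorname{tr}[\Pi_j\,\mathrm dH]$ is algebraic, so it holds in $\Omega_{\mathbb C}$. It gives

$$
\sum_j\mu_j\,\mathrm dz_j=\sum_iB_i\,\mathrm dx_i+(1-D)\,\mathrm d\kappa.
$$

As $\sum_j\mu_j=c+\sum_iy_i$, we find

$$
\sum_s\pi_s\,\omega(\xi_s)=\sum_in_i\gamma_i\frac{\mathrm dy_i}{y_i}-\mathrm dc+(1-D)\,\mathrm d\kappa=\sum_iw_i\frac{\mathrm db_i}{b_i}+(1-D)\,\mathrm d\kappa.
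$$

Comparing with (5) proves (10).

For the second claim, write $a=(a^x,a^z)$ and $g=a^x-P^{-\top}a^z$. Then $\sum_ig_iB_i=g_0$ is constant. The $\gamma_i$ are algebraically independent over the field generated by the entries of $P$. We may therefore compare coefficients in

$$
\sum_ig_i\gamma_i(\lambda_i-\gamma_i+n_ic)=g_0c.
$$

The linear terms give $g_i=g_0n_i/\lambda_i$, and the term $\gamma_1\gamma_2$ gives $g_1+g_2=0$. Hence $g=0$. By density, $P^\top a^x=a^z$ throughout $Z$. This holds in particular for all permutation matrices, so all entries of $a$ agree. $\square$

### 5.1 Number of unknowns

**Theorem 5.2.** *Let $\rho$ have $r\geq2$ distinct nonzero eigenvalues.*

1. *Every elementary reduction of $\tilde R$ near a point $\kappa_0>0$, or of $R$ near a point of $(0,1-\lambda_1^2)$, has at least $r-1$ unknowns.*
2. *Near every $\kappa_0>0$ outside a discrete set, $\tilde R$ has an unconstrained elementary reduction with $r-1$ unknowns.*

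*Proof.* Consider a reduction of $\tilde R$ with $m$ unknowns. Moving $\kappa_0$ slightly, we may assume that Section 4.3 applies. Merge the lists defining $\Phi$ and the constraints, and evaluate them along $(\kappa,u(\kappa))$. This gives germs $g_1,\dots,g_N\in\mathcal O$.

Each exponential or logarithm step involves a pair $(v,e^v)$. Let $U_k\subset\mathcal O/\mathbb C$ be the $\mathbb Q$-span of the germs $v$ arising up to step $k$, and let $E_k=\mathbb C(g_1,\dots,g_k)$. Every element of $U_k$, and its exponential, is algebraic over $E_k$. After the first $m+1$ entries, a step can therefore raise the transcendence degree only if it raises $\dim U_k$. Thus

$$
\operatorname{trdeg}E_k\leq m+1+\dim U_k.\tag{12}
$$

Let $W\subset\mathcal O/\mathbb C$ be the $\mathbb Q$-span of the differences $\xi_s-\xi_1$. It has dimension $2r-1$. We claim that $W\subseteq U_N$.

Modulo the $\mathcal M$-span of $\omega(U_N)$, the ordinary chain rule holds in $\Omega_{\mathbb C}$ for each step of the list. The constraints evaluate to the zero germ, and stationarity cancels the terms in $\mathrm du$. So $\mathrm d\tilde R$ is congruent to a multiple of $\mathrm d\kappa$. Applying $\mathrm df\mapsto f'$ identifies this multiple, and we get

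$$
\mathrm d\tilde R-D\,\mathrm d\kappa\in\operatorname{span}_{\mathcal M}\omega(U_N).\tag{13}
$$

By Fact 2.5(2), $\omega$ embeds $\mathcal M\otimes_{\mathbb Q}(\mathcal O/\mathbb C)$ into $\Omega_{\mathbb C}$. Let $\varphi:\mathcal O/\mathbb C\to\mathbb Q$ be any linear functional vanishing on $U_N$. Applying it to (10) and using (13) gives

$$
\sum_s\pi_s\varphi(\xi_s)=\sum_iw_i\varphi(\log b_i).
$$

The right side is constant. By Lemma 5.1, all $\varphi(\xi_s)$ agree, so $\varphi$ vanishes on $W$. This proves the claim.

The dimension of $U_k\cap W$ rises from $0$ to $2r-1$ in steps of at most one. Choose $k$ at which it equals $r$. By Proposition 4.5(2), the elements of $U_k\cap W$ and their exponentials have transcendence degree $2r$. Hence $\mathcal K$ is algebraic over $E_k$, and so are all elements of $U_k+W$ and their exponentials. Fact 2.5(2) gives

$$
\operatorname{trdeg}E_k\geq\dim(U_k+W)+1=\dim U_k+r.
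$$

Comparison with (12) yields $m\geq r-1$.

For a reduction of $R$, the same argument places $\mathrm dR+\kappa\,\mathrm dD$ in the span in (13). This form equals $\mathrm d\tilde R-D\,\mathrm d\kappa$, so the rest of the proof is unchanged.

For part 2, consider the rational map $\gamma\mapsto\eta$ given by $\eta_i=\gamma_i(\lambda_i-\gamma_i)/c^2$. Its Jacobian at $\gamma=\lambda$ is $-\operatorname{diag}(\lambda)$, so it is generically finite. The $\gamma_i(\kappa)$ are algebraically independent. Thus, outside a discrete set of $\kappa_0$, the map has a local inverse $\Gamma$ near $\gamma(\kappa_0)$ whose components are simple roots of polynomials over $\mathbb C[\eta]$. Define

$$
\Phi(\kappa,\delta)=S(\rho)+\kappa+\sum_iw_i\log\big(\lambda_i-\Gamma_i(\eta)\big),\qquad \eta_i=\frac{e^{x_i}}{\operatorname{tr}e^H-\sum_le^{x_l}}.
$$

Since $\eta$ is shift invariant, $\Phi$ is an elementary function of $\kappa$ and the $r-1$ differences $\delta_i$. By (4) and (5), it equals $\tilde R$ on the solution curve.

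To verify stationarity, fix $\kappa$ and vary $\delta$. Put $\gamma=\Gamma(\eta)$, and choose the shift of $x$ so that $\operatorname{tr}e^H-\sum_le^{x_l}=\sum_in_i\gamma_i=c$. Then $e^{x_i}=\gamma_ib_i/c$ with $b_i=\lambda_i-\gamma_i$, so (11) holds for ordinary differentials. At a point of the solution curve,

$$
\mathrm dc=\sum_i\big((e^H)_{ii}-e^{x_i}\big)\,\mathrm dx_i=\sum_in_i\gamma_i\,\mathrm dx_i.
$$

Equation (11) now gives $\mathrm d\Phi=\sum_iw_i\,\mathrm db_i/b_i=0$. $\square$

For a full-rank source with simple spectrum, the formulation in [5] is an elementary reduction with $2n^2-n$ unknowns at generic $\kappa$. Theorem 5.2 shows that the optimal number is $n-1$.

### 5.2 Closed-form solutions

For a subfield $F\subseteq\mathcal M$, let $e(F)=\operatorname{trdeg}(F\mathcal K/F)$. This measures how much of the solution remains undetermined once $F$ is known.

**Lemma 5.3.** *Let $F\subseteq\mathcal M$ be a differential field with respect to any local coordinate.*

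1. *Either $e(F)=0$ or $e(F)\geq2r-2$.*
2. *If $F$ contains $\kappa$ and $\tilde R$, then $e(F)=0$.*

*Proof.* Let $A$ be the space of $\ell\in\mathcal L$ for which $\sum_s\ell_s\omega(\xi_s)$ vanishes in $\Omega_F$, and let $\alpha=\dim A$. By Fact 2.4(1), these forms have rank $2r-1-\alpha$ over $\mathcal M$ as $\ell$ ranges over $\mathcal L$. They lie in the span of $\mathrm d\mathcal K$, which has dimension $e(F)$.

By Fact 2.5(1), the map $\Omega_{\mathbb C}\to\Omega_F$ annihilates $\mathrm d\langle\ell,\xi\rangle$ and $\theta_\ell$ for all $\ell\in A$. Proposition 4.5 therefore gives

$$
2r-1-\alpha\ \leq\ e(F)\ \leq\ 2r-2\min\{\alpha,r\}.
$$

If $\alpha\geq r$, then $e(F)=0$. Otherwise these inequalities force $\alpha\leq1$, and so $e(F)\geq2r-2$.

For part 2, the left side of (10) vanishes in $\Omega_F$. By Fact 2.4(1), every complex linear functional $\varphi$ on the complex span of the forms $\omega(\xi_s)$ and $\omega(\log b_i)$ extends $\mathcal M$-linearly. Applying it to (10) shows that $\sum_s\pi_s\varphi(\omega(\xi_s))$ is constant. By Lemma 5.1, all $\varphi(\omega(\xi_s))$ agree. Hence $A=\mathcal L$ and $e(F)=0$. $\square$

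A *parameterization of an arc* is a pair of analytic functions $(\hat D(t),\hat R(t))$ on a real interval, where $\hat D$ is nonconstant with values in $(0,1-\lambda_1^2)$ and $\hat R=R(\hat D)$.

**Theorem 5.4.** *Let $\rho$ have $r\geq2$ distinct nonzero eigenvalues. No arc of the rate-distortion curve has a $(2r-3)$-solvable parameterization. Near every $\kappa_0>0$ outside a discrete set, the parameterization by $\kappa$ is $(2r-2)$-solvable.*

*Proof.* Suppose $\hat D$ and $\hat R$ lie in the last field of a chain $F_0\subseteq\dots\subseteq F_N$ with $p=2r-3$. Then $F_N$ also contains $\kappa=-\hat R'/\hat D'$ and $\tilde R=\hat R+\kappa\hat D$. At a generic point of the interval, $t$ and $\kappa$ are both local coordinates, and we may regard the chain as lying in $\mathcal M$.

By Lemma 5.3, $e(F_N)=0$, whereas $e(F_0)\geq2r-1$. So some step $F\subseteq F'$ has $e(F)\geq2r-2$ and $e(F')=0$. Its transcendence degree is at least $2r-2$, so it must be a linear step. Let $\mathcal G$ be its group from Fact 2.6.

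Let $\mathcal H\subseteq\mathcal G$ be a connected closed subgroup of dimension one, with fixed field $F_{\mathcal H}$. Then $e(F_{\mathcal H})\leq1$, so $e(F_{\mathcal H})=0$ by Lemma 5.3. Take any $f\in\mathcal K$. Its minimal polynomial over $F'$ divides its minimal polynomial over $F_{\mathcal H}$. The coefficients of the former are thus algebraic over $F_{\mathcal H}$ and have finite $\mathcal H$-orbits. As $\mathcal H$ is connected, it fixes them.

A connected complex linear algebraic group is generated by its tori and unipotent elements, and hence by its connected closed subgroups of dimension one. So the identity component of $\mathcal G$ fixes these coefficients, and they are algebraic over $F$. Therefore $e(F)=0$, a contradiction.

For the last claim, use the chain

$$
\mathbb C(\kappa)\subset\mathbb C(\kappa,e^\kappa)\subset\mathcal K\subseteq\mathcal K(\tilde R).
$$

Here $e^\kappa=\prod_j\mu_j/\prod_iy_i$ lies in $\mathcal K$. These are differential fields by Proposition 4.5 and $\tilde R'=D$. The steps have transcendence degrees $1$, $2r-2$ and at most $1$. $\square$

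**Corollary 5.5.** *For $r\geq2$, the least $k$ for which $D(\kappa)$ satisfies a nontrivial polynomial equation $Q(\kappa,D,D',\dots,D^{(k)})=0$ is $k=2r-1$.*

*Proof.* Let $F=\mathbb C(\kappa,D,D',\dots)\subseteq\mathcal K$. Lemma 5.3(2) gives $e(F(\tilde R))=0$, so $e(F)\leq1$. Lemma 5.3(1) then gives $e(F)=0$. The least order is $\operatorname{trdeg}(F/\mathbb C(\kappa))=2r-1$. $\square$

**Remark 5.6.** For $r=1$, an elementary formula is given in [5, Theorem 4.16]. Since $2r-3\geq1$ for $r\geq2$, sources which are maximally mixed on their support are the only ones with a $1$-solvable formula. For example, the qubit $\rho=\operatorname{diag}(2/3,1/3)$ has no such formula, even in parametric form and even on a short arc of positive rate.

## 6 Concluding remarks

For entanglement fidelity distortion, the closed form of [5] cannot be extended to any source with a non-flat spectrum. Its dimension reduction can be lowered to $r-1$ unknowns, and no further within Definition 2.2. In particular, no elementary water-filling formula with a bounded number of levels covers all quantum sources.

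These results concern exact formulas, and they do not limit the speed of numerical approximation. The reduction in Theorem 5.2 is also local, and identifies the value only as a stationary value. We do not know whether $r-1$ unknowns can be attained by a globally defined convex elementary program.

## A Proof of Proposition 3.1

Let $f$ be the objective of (2), let $\sigma\in\mathcal V$ be a solution, and let $\tau=\operatorname{tr}_R(\sigma)$, which is diagonal.

**Full rank.** On feasible states, $f(\sigma')$ is at most $S(\sigma'\|\tau\otimes\rho)+\kappa(1-\Psi^\dagger\sigma'\Psi)$, with equality at $\sigma$. So $\sigma$ also minimizes this upper bound. If $\sigma$ were singular on $\operatorname{supp}(\tau)\otimes\mathbb C^n$, the bound would have slope $-\infty$ towards $\tau\otimes\rho$. Hence $\sigma$ is positive definite on that subspace.

Suppose $\tau_k=0$, and choose $j$ with $\tau_j>0$. Fix $a>0$ smaller than every nonzero eigenvalue of $\sigma$. With $\phi=|jj\rangle+\epsilon|kk\rangle$, the state

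$$
\sigma_\epsilon=\sigma+a\big(\phi\phi^\dagger-|jj\rangle\langle jj|-\epsilon^2|jk\rangle\langle jk|\big)
$$

is feasible for small $\epsilon>0$. The first-order perturbation only connects the support of $\sigma$ to its kernel, so the eigenvalues move by $O(\epsilon^2)$. The output marginal also moves by $O(\epsilon^2)$. Thus the mutual information changes by $O(\epsilon^2\log(1/\epsilon))$, while the distortion falls by at least $2a\epsilon\sqrt{\rho_j\rho_k}$. This contradicts optimality, so $\sigma\succ0$. The gradient of $f$ at $\sigma$ lies in $\mathcal V$, and the Lagrange condition there is (3).

**Uniqueness and analyticity.** Let $E\in\mathcal V$ be nonzero with $\operatorname{tr}_B(E)=0$. Put $G=(\tau^{-1}\operatorname{tr}_R(E))\otimes\mathbb I$, so that $\operatorname{tr}[GE]=\operatorname{tr}[\sigma G^2]$. In an eigenbasis of $\sigma$, the Hessian is

$$
\nabla^2f(\sigma)[E,E]=\sum_{k,l}\frac{|E_{kl}|^2}{\Lambda_{kl}}-\operatorname{tr}[\sigma G^2],
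$$

where $\Lambda_{kl}$ is the logarithmic mean of the $k$-th and $l$-th eigenvalues. This is positive if $G=0$.

If $G\neq0$, then $G$ does not commute with $\sigma$. Otherwise, by (3), it would commute with $\Psi\Psi^\dagger$ and so be scalar, contrary to $\operatorname{tr}[\sigma G]=\operatorname{tr}E=0$. The logarithmic mean of distinct positive numbers is less than their arithmetic mean, so $\sum_{k,l}\Lambda_{kl}|G_{kl}|^2<\operatorname{tr}[\sigma G^2]$. Cauchy–Schwarz now gives

$$
\sum_{k,l}\frac{|E_{kl}|^2}{\Lambda_{kl}}\geq\frac{\operatorname{tr}[GE]^2}{\sum_{k,l}\Lambda_{kl}|G_{kl}|^2}>\operatorname{tr}[\sigma G^2].
$$

The Hessian is therefore positive definite on feasible directions in $\mathcal V$. Convexity gives uniqueness, and the implicit function theorem gives analyticity. The envelope theorem gives $\tilde R'=D$. The distortion is nonconstant on the feasible part of $\mathcal V$, so differentiating the optimality condition gives $D'<0$.

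**Endpoints.** Comparison with $\Psi\Psi^\dagger$ gives $\kappa D(\kappa)\leq2S(\rho)$, so $D\to0$ as $\kappa\to\infty$. Comparison with $|k\rangle\langle k|\otimes\rho$, where $\rho_k=\lambda_1$, gives $\tilde R(\kappa)\leq\kappa(1-\lambda_1^2)$. Hence every limit point of $\sigma$ as $\kappa\to0$ is a product $\tau\otimes\rho$ with distortion at most $1-\lambda_1^2$. This distortion equals $1-\sum_k\tau_k\rho_k^2$. So $\tau$ is supported on the top eigenspace, and $D\to1-\lambda_1^2$. $\square$
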